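# Model Selection with Right Censored Outcomes When the Censoring Mechanism Must Also Be Selected

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse weighted cross-validation is asymptotically optimal if an accurate estimator of the censoring mechanism is supplied. In practice that estimator must itself be chosen, often among step functions whose validation likelihood is zero. We solve this problem for censoring that depends arbitrarily on time-dependent covariates. We construct a selector among arbitrary estimators of a cumulative intensity that satisfies an oracle inequality in $p$-variation, up to logarithmic factors, for every $1<p\le2$. For $p>2$, and in particular for the supremum norm, no selector does so. The endpoint $p=2$ covers estimators of Breslow type at nearly the parametric rate. When the censoring hazard is bounded, a second selector chooses the outcome regression without any censoring estimator. Together they give asymptotically optimal selection of predictors if either library has a good member, and risk estimates whose remainder is the product of the two oracle errors. The dependence on these errors is optimal up to logarithms.

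## 1 Introduction

Cohort studies and health records now follow many biomarkers over time. Patients often leave follow-up for reasons related to these markers. A fair comparison of survival predictors must then adjust for the marker history, even when the predictors use only baseline information.

Keleş, van der Laan and Dudoit (2003), abbreviated KLD below, made this adjustment by inverse probability of censoring weighting (IPCW) of the validation loss. They proved that the resulting selector is asymptotically equivalent to an oracle. Their condition (A.5) requires, roughly, that the mean squared error of the estimated censoring survival function be negligible relative to the excess risk of the oracle. An analyst who is unsure of the model for survival is usually also unsure of the model for censoring. One model selection problem has therefore been reduced to another.

We ask whether it suffices that *some member of a library* of censoring estimators is accurate. The answer depends on how accuracy is measured.

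- If one member has error $\beta$ in 2-variation, we can find a member with error $\beta$, up to logarithms and a nearly parametric term. No outcome model or smoothness is needed.
- If one member has error $\beta$ in supremum norm, the best possible guarantee is of order $\sqrt\beta$. This holds with two candidates, light censoring and any amount of data.

We also select the second nuisance parameter of the doubly robust loss, which is the conditional mean of the outcome given the current history.

### 1.1 Selection of hazard estimators with right censored data

Oracle inequalities for intensities are available in $L_2$ and Hellinger distances (Gaïffas and Guilloux 2009, Comte et al. 2011, Sart 2015). These distances compare the intensities themselves. Nelson–Aalen, Breslow and survival forest estimators put their mass on the observed event times, and so do not converge in such distances.

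Han et al. (2021) and Westling et al. (2024) accommodate general learners by alternating between weighted losses for survival and for censoring. Munch and Gerds (2024) note the lack of general guarantees for this approach. They prove an oracle inequality for the Brier risk of a joint model of both times. Their covariates are measured at baseline, and their benchmark contains the errors of both models. Theorem 1 below allows time-dependent covariates, and its benchmark contains only the error of the intensity being selected.

Our construction draws on several earlier ideas. Selection by pairwise tests is classical (Devroye and Lugosi 2001, Birgé 2006). Our tests use the stop operator of hysteresis theory (Krasnosel'skii and Pokrovskii 1989), which is closely related to truncated variation (Łochowski 2013). Their bias is controlled by an endpoint form of the inequality of Young (1936). Dudley and Norvaiša (1999) developed $p$-variation as a tool for statistical functionals. The exponent 2 is also critical for trading strategies on price paths (Vovk 2011). To our knowledge, these tools have not been used to obtain oracle inequalities for cumulative intensities.

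### 1.2 Outcome regressions and performance assessment

Doubly robust losses have a bias that is bilinear in the two nuisance errors (Robins and Rotnitzky 1992). This underlies the selection results of van der Laan and Dudoit (2003) and Foster and Syrgkanis (2023). Those bounds involve the errors of the nuisance estimators supplied, rather than the best errors in two libraries.

Sequential regression handles a fixed number of time points (Luedtke et al. 2017). The super learner for dynamic predictions of van Gerwen et al. (2026) uses an estimated censoring distribution. The closest work to Theorem 2 is that of van der Laan, Syrgkanis and Kallus (2026). They compare value functions in discounted Markov decision processes by pairwise moment tests, using estimated occupancy ratios or a coercivity condition. We prove the required coercivity from a pathwise Doob inequality (Acciaio et al. 2013), in a norm strong enough to be paired with step function censoring estimators.

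### 1.3 Outline of the paper

Section 2 defines the selectors and Section 3 states the results. Section 4 examines the conditions in examples. Section 5 contains the proofs, and Section 6 discusses the limitations.

## 2 Model selection with selected nuisance estimators

**Data structure and model.** Time is recorded on a grid $0,\dots,J$, which may be much finer than the spacing of observed events. The full data are $X=(X_0,\dots,X_J)$, where $X_t$ contains vital status and covariates and is constant after death. Put $\mathcal F_t=\sigma(X_0,\dots,X_t)$. We observe $(C,X_0,\dots,X_C)$, where $C\in\{0,\dots,J\}$, and $\Delta=I(C=J)$ indicates a complete record. An observed death is coded as a complete record.

We assume coarsening at random: for $t<J$, the hazard $\lambda_t=P(C=t\mid C\ge t,X)$ is $\mathcal F_t$-measurable. Define
$$\Lambda_t=\sum_{s<t}\lambda_s,\qquad \bar G_t=\prod_{s<t}(1-\lambda_s)=P(C\ge t\mid X).$$
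Both $\Lambda_{t+1}$ and $\bar G_{t+1}$ are $\mathcal F_t$-measurable.

**Parameter of interest and benchmark.** Let $\psi_0$ minimize the risk $EL(X,\psi)$. For predictors $\psi_1,\dots,\psi_K$, put
$$\rho(k)=E\{L(X,\psi_k)-L(X,\psi_0)\},\qquad \tilde k=\arg\min_k\rho(k).$$
Let $Z\in[0,1]$ be a function of $X$ and let $W$ be a function of $X_0$. For squared error prediction, $\psi_0=E(Z\mid W)$. For performance assessment, $Z$ is the rescaled loss of a given predictor and the target is $EZ$. The *outcome regression* is the martingale $Q_t=E(Z\mid\mathcal F_t)$.

**Libraries and samples.** A training sample produces the predictors and two libraries of adapted processes, $\lambda^1,\dots,\lambda^M$ and $Q^1,\dots,Q^M$. Each hazard $\lambda^i$ defines $\Lambda^i$ and $\bar G^i$. We condition on the training sample throughout.

The validation sample has two independent halves of size $n\ge3$, with empirical means $P_n$ and $P_n'$. The first half selects the nuisance estimators and the second selects the predictor. Put
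$$\varepsilon=\frac{\log(Mn)}n,\qquad \ell=\log(nJ),$$
and assume $\varepsilon\le1$.

**Variation norms.** For a finite sequence $f$, write $df_t=f_{t+1}-f_t$. Its $p$-variation is
$$|f|_p=\max_{t_0<\dots<t_k}\Big(\sum_{r=1}^k|f_{t_r}-f_{t_{r-1}}|^p\Big)^{1/p},$$
where the maximum is also over $k$. Put $|f|_\infty=\max_{s,t}|f_s-f_t|$. These seminorms decrease with $p$, and $|f|_1$ is total variation. If $f$ vanishes at some time, then $\max_t|f_t|\le|f|_p$.

For a process attached to a new subject, put $\|f\|_p=(E|f|_p^p)^{1/p}$, with the essential supremum when $p=\infty$. The two oracle errors are
$$\alpha=\min_i\|Q^i-Q\|_2,\qquad \beta=\min_i\|\Lambda^i-\Lambda\|_2 .$$

**Selection by pairwise tests.** Both nuisance selectors have the form
$$\hat\imath=\arg\min_i\max_j\frac{P_nS_{ij}}{\{(P_nU_{ij})^{1/p}+R\sqrt\varepsilon\}^{p-1}}.\tag{1}$$
Here $S_{ij}$ is evidence against candidate $i$ in the direction of $j$, and $U_{ij}$ measures the distance between them. The number $R\ge1$ is a known bound on the $p$-variation of the candidates.

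**Tests for a cumulative intensity.** We describe these for a general event process. Let $(\mathcal H_t)$ be the observed history of a subject. Let $N_t\in\{0,1\}$ be $\mathcal H_{t+1}$-measurable, and put
$$a_t=E(N_t\mid\mathcal H_t),\qquad A_t=\sum_{s<t}a_s.$$
The candidates are $A^i_t=\sum_{s<t}a^i_s$, where $a_s^i\ge0$ is $\mathcal H_s$-measurable. Suppose that for a known $B\ge1$,
$$\sum_tN_t\le B,\qquad A_J\le B,\qquad \max_iA^i_J\le B.\tag{2}$$

Fix $1<p\le2$ and a pair $(i,j)$, and put $D=A^j-A^i$. Use the scales
$$\mathcal E=\{B2^{-k}:0\le k\le\lceil(\log_2n)/(p-1)\rceil\}.$$
For $\eta\in\mathcal E$, define the stop operator by
$$s^\eta_0=0,\qquad s^\eta_{t+1}=\max\{-\eta,\min(\eta,s_t^\eta+dD_t)\}.$$
It records the recent direction of $D$ at scale $\eta$. Set
$$h_t=\frac1{\#\mathcal E}\sum_{\eta\in\mathcal E}\eta^{p-2}s^\eta_{t+1},\qquad S_{ij}=\sum_{t<J}h_t(N_t-a_t^i),\qquad U_{ij}=|D|_p^p,\tag{3}$$
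and use (1) with $R=B$. The weight $h_t$ is $\mathcal H_t$-measurable.

To select the censoring mechanism, take $p=2$ and
$$\mathcal H_t=\sigma(C\wedge t,X_0,\dots,X_{C\wedge t}),\qquad N_t=I(C=t),\qquad a^i_t=\lambda_t^iI(C\ge t).$$
Write $\hat\lambda$, $\hat\Lambda$ and $\hat G$ for the selected hazard, cumulative hazard and survival function.

**Tests for the outcome regression.** These use the constant $\delta$ and the times $0=t_0<\dots<t_m=J$ of assumptions (A.1) and (A.3) below. Put $D=Q^i-Q^j$. For $t_b\le t<t_{b+1}$, let
$$h_t^{\max}=-2(18/\delta)^b\Big\{\max_{t_b\le s\le t}(D_s)_+-\max_{t_b\le s\le t}(-D_s)_+\Big\}.$$
Let $\mathcal E'=\{2^{-k}:0\le k\le\lceil\log_2(nJ)\rceil\}$. For $\eta\in\mathcal E'$, define crossing times by
$$\tau_0=0,\qquad \tau_{r+1}=\min\{t>\tau_r:|D_t-D_{\tau_r}|\ge\eta\},$$
with $\min\emptyset=\infty$. Put $h^\eta_t=-D_{\tau_r}$ for $\tau_r\le t<\tau_{r+1}$. Set
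$$h_t=\frac6\delta h_t^{\max}+\frac1{\#\mathcal E'}\sum_{\eta\in\mathcal E'}h_t^\eta,\qquad S_{ij}=\sum_{t<C}h_t\,dQ_t^i,\qquad U_{ij}=\Delta|D|_2^2.\tag{4}$$
Let $\hat Q$ be the candidate chosen by (1) with $p=2$.

**Risk estimation with the selected estimators.** The IPCW selector $\hat k_1$ minimizes $P_n'\{\Delta L(X,\psi_k)/\hat G_J\}$. The doubly robust transformation of $Z$ is
$$\hat Z=\hat Q_0+\sum_{t<C}\frac{d\hat Q_t}{\hat G_{t+1}}.$$
For squared error loss, $\hat k_2$ minimizes $P_n'\{\hat Z-\psi_k(W)\}^2$. Let $Z^*$ be the same transformation with the true $Q$ and $\bar G$. Then $Z^*-EZ$ is the efficient influence curve for $EZ$ (Robins and Rotnitzky 1992).

## 3 Oracle inequalities and their optimality

We begin with the assumptions. The first is the positivity condition of KLD, imposed also on the candidates. The second can be enforced by truncation at a logarithmic cost. The third holds whenever the censoring hazard has a known bound. Both claims are verified in Section 4. The fourth consists of the boundedness and quadratic loss conditions of KLD.

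**(A.1)** $\bar G_J\ge\delta$ and $\bar G^i_J\ge\delta$ for all $i$, for a known $\delta>0$.

**(A.2)** Each $Q^i$ takes values in $[0,1]$, with $Q^i_J=Z$ and $|Q^i|_2\le R$.

**(A.3)** There are known times $0=t_0<\dots<t_m=J$ such that $\bar G_{t_{b+1}}\ge\frac34\bar G_{t_b+1}$ for every $b<m$.

**(A.4)** For all $k$, $|L(X,\psi_k)-L(X,\psi_0)|\le B_1$ and $E\{L(X,\psi_k)-L(X,\psi_0)\}^2\le B_2\rho(k)$.

The symbol $\lesssim$ hides constants depending only on $p,B,\delta,m,B_1,B_2$. The letter $c$ denotes a positive constant of the same kind. The main theorem needs only the bound (2).

**Theorem 1.** *Let $1<p\le2$ and assume (2). With probability at least $1-1/n$, the selector defined by (1) and (3) satisfies*
$$\|A^{\hat\imath}-A\|_p\lesssim\log^2n\,\Big(\min_i\|A^i-A\|_p+\sqrt\varepsilon\Big).$$

The bound does not depend on $J$. When $N_t$ indicates an observed death, the theorem selects among survival hazard estimators with time-dependent covariates. It then requires neither a censoring model nor positivity, and error is measured over the observed follow-up.

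**Theorem 2.** *Assume (A.1)–(A.3). With probability at least $1-1/n$,*
$$\|\hat Q-Q\|_2\lesssim\ell^2(\alpha+R\sqrt\varepsilon).$$

The next corollary applies these theorems to the two tasks considered by KLD, selection and assessment.

**Corollary 1.**

*(a) Assume (A.1) and (A.4). With probability at least $1-2/n$, for all $\gamma\in(0,1]$,*
$$\rho(\hat k_1)\le(1+\gamma)\rho(\tilde k)+\frac c\gamma\Big\{\frac{\log(Kn)}n+(\beta^2+\varepsilon)\log^4n\Big\}.$$

*(b) Assume (A.1)–(A.3), squared error loss, and predictors with values in $[0,1]$. With probability at least $1-3/n$, for all $\gamma\in(0,1]$,*
$$\rho(\hat k_2)\le(1+\gamma)\rho(\tilde k)+\frac c\gamma\Big\{\frac{\log(Kn)}n+R^2\ell^6\big(\min(\alpha,\beta)^2+\varepsilon\big)\Big\}.$$

*(c) Under (A.1)–(A.3),*
$$P_n'\hat Z-EZ=P_n'(Z^*-EZ)+O_P\big\{\ell^5(\alpha+R\sqrt\varepsilon)(\beta+\sqrt\varepsilon)\big\}.$$

In (a) and (b), the ratio of the selected excess risk to $\rho(\tilde k)$ tends to one in probability whenever the expression in braces is $o_P(\rho(\tilde k))$. This is the optimality property of KLD, with (A.5) replaced by a condition on the best library member. In (c), the estimator is asymptotically efficient whenever the remainder is $o_P(n^{-1/2})$. No procedure uses the values of $\alpha$ or $\beta$.

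The last theorem shows that 2-variation cannot be replaced by a weaker variation norm. For $p=\infty$, read $p/(p-1)$ as 1.

**Theorem 3.** *Each example below has $M=2$ and satisfies (A.1) and (A.3) with $\delta=3/4$ and $m=1$. The conclusions hold for every $n$ and every procedure, with probability at least $1/3$ under some distribution in the family.*

*(a) Let $2<p\le\infty$ and let $\beta_0>0$ be sufficiently small. There is a censoring library and a family of distributions with $\min_i\|\Lambda^i-\Lambda\|_p\le\beta_0$, on which every selector of the censoring mechanism incurs*
$$\|A^{\hat\imath}-A\|_p\ge c\,\beta_0^{\,p/(2p-2)}.$$
*Moreover, there are two predictors, with $\rho(\tilde k)=0$ throughout the family under squared error loss, for which every selector incurs*
$$\rho(\hat k)\ge c\,\beta_0^{\,p/(p-1)}.$$

*(b) Let $\alpha_0,\beta_0\in(0,1]$. There are libraries and families with $\alpha\le\alpha_0$, $\beta\le\beta_0$ and $R=2$ in (A.2), with the following properties. In one family, $\rho(\tilde k)=0$ and every selector incurs $\rho(\hat k)\ge c\min(\alpha_0,\beta_0)^2$. In another, every estimator of $EZ$ has error at least $c\,\alpha_0\beta_0$.*

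Since $p/(2p-2)<1$ for $p>2$, taking $\beta_0=n^{-1/2}$ rules out Theorem 1 for such $p$, with any power of the logarithm. Thus **for $p>1$, the oracle inequality in $p$-variation holds if and only if $p\le2$.**

The exponent of the excess risk in (a) is exact. By Hölder's inequality,
$$|f|_2^2\le|f|_1^{(p-2)/(p-1)}|f|_p^{p/(p-1)}.$$
Cumulative hazards have bounded total variation under (A.1), so $\beta^2\lesssim\beta_0^{p/(p-1)}$. Corollary 1(a) therefore attains the lower bound up to logarithms and the sampling terms.

## 4 Examples

**Martingale errors.** Let $f$ be a martingale with $E(f_J-f_0)^2=\sigma^2$. Let $V_k$ be the sum of its squared increments over the dyadic intervals of length $2^k$. Any interval is a disjoint union of at most two dyadic intervals of each length. Minkowski's inequality and orthogonality of increments give
$$|f|_2\le\sum_{k\le\log_2J}\sqrt{2V_k},\qquad \|f\|_2\lesssim\sigma\log(2J).\tag{5}$$
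Suppose an estimation error is a martingale plus a term of small total variation. By (5), measuring it in 2-variation costs only a logarithm.

**The Cox model for censoring.** Suppose $\lambda_t=\lambda_t^0\exp(\theta^\top X_t)$ for living subjects, with bounded covariates and $\lambda_t^0$ of order $1/J$. Suppose the training sample has size of order $n$, a fixed positive fraction of it remains at risk with probability tending to one, and $\hat\theta-\theta=O_P(n^{-1/2})$.

Fix the path of a new subject and compute the Breslow estimator at the true $\theta$. Stop it if the training risk set falls below that fraction. Its error is a martingale in the training filtration, with variance $O(1/n)$. Replacing $\theta$ by $\hat\theta$ changes every jump by a relative amount $O_P(n^{-1/2})$. By (5), the 2-variation error is $O_P(\ell/\sqrt n)$.

When $J\gg n$, the total variation error of this estimator does not tend to zero, because it has only $O(n)$ jumps. Its supremum norm error alone would guarantee a remainder of about $n^{-1/2}$ for the excess risk. Corollary 1(a) gives $n^{-1}$ up to logarithms, for $J$, $K$ and $M$ polynomial in $n$, whatever else the library contains.

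**Assumption (A.2).** Take $R=4\ell^2$. Hold a candidate constant once its running 2-variation would exceed $R-1$, and set it equal to $Z$ at time $J$. This enforces the variation bound.

For the bounded martingale $Q$, the energy inequality gives $EV_k^r\le2^rr!$ for all integers $r\ge1$ (Dellacherie and Meyer 1982). Hence (5) implies $P(|Q|_2>R/4)\lesssim1/(nJ)$. On this event the squared error of any candidate is at most $4J$. Off it, a path that has been modified had error at least $R/2$ before modification and has error at most $5R/4$ afterwards. The new oracle error is therefore $\lesssim\alpha+n^{-1/2}$.

**Assumption (A.3).** If $\lambda_t\le B/J$, blocks of length $\lfloor J/(4B)\rfloor+1$ satisfy (A.3) with $m\le\lceil4B\rceil$. The assumption does not restrict censoring at the times $t_b$, so it also allows scheduled withdrawals.

## 5 Proofs of the theorems and Corollary 1

We use the following form of Young's inequality throughout.

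**Lemma 1.** *Let $1<p\le2$ and $q=p/(p-1)$. Suppose $\max_t|h_t|\le u$ and $|h|_q\le u$. For every sequence $f$ and integer $k_0\ge1$,*
$$\Big|\sum_{t<J}h_t\,df_t\Big|\le u\big\{(6k_0+1)|f|_p+2^{-k_0/q}|f|_1\big\}.\tag{6}$$
*In particular, when $p=2$,*
$$\Big|\sum_{t<J}h_t\,df_t\Big|\lesssim\ell u|f|_2.\tag{7}$$

**Proof.** Assume $u>0$. Define a step function $h^{(k)}$ that starts at $h_0$ and is reset to $h_t$ whenever it would differ from $h_t$ by more than $u2^{-k/q}$. Since $|h|_q\le u$, there are fewer than $2^k$ resets. In particular $h^{(0)}$ is constant, and it contributes at most $u|f|_p$ to the sum.

The difference $h^{(k)}-h^{(k-1)}$ has at most $2^{k+1}$ constant pieces and is bounded by $3u2^{-k/q}$. By Hölder's inequality, the absolute increments of $f$ over these pieces sum to at most $2^{(k+1)/q}|f|_p$. Each difference therefore contributes at most $6u|f|_p$. Finally, $h-h^{(k_0)}$ contributes at most $u2^{-k_0/q}|f|_1$. This proves (6).

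For (7), take $k_0=\lceil\log_2(nJ)\rceil$ and use $|f|_1\le\sqrt J|f|_2$. □

**Proof of Corollary 1.** Under (A.1), condition (2) holds for the censoring process with $B=\max\{1,\log(1/\delta)\}$. The process $A^i-A$ is $\Lambda^i-\Lambda$ stopped at $(C+1)\wedge J$, and the two coincide when $\Delta=1$. Hence
$$\delta\|\Lambda^i-\Lambda\|_2^2\le\|A^i-A\|_2^2\le\|\Lambda^i-\Lambda\|_2^2.$$
Theorem 1 gives
$$\|\hat\Lambda-\Lambda\|_2\lesssim(\beta+\sqrt\varepsilon)\log^2n.\tag{8}$$
We now condition on the first half of the validation sample.

*The ratio of weights.* Let $r_t=\bar G_t/\hat G_t\in[\delta,1/\delta]$ and $\chi(x)=-\log(1-x)-x$. Then
$$\log r_t=\hat\Lambda_t-\Lambda_t+\sum_{s<t}\{\chi(\hat\lambda_s)-\chi(\lambda_s)\}.$$
On $[0,1-\delta]$ we have $|\chi(x)-\chi(y)|\le|x-y|(x+y)/\delta$. Also $|\hat\lambda_s-\lambda_s|\le|\hat\Lambda-\Lambda|_2$. So the last sum has total variation $\lesssim|\hat\Lambda-\Lambda|_2$. The exponential function is Lipschitz on bounded sets, and $1/\hat G-1/\bar G=(r-1)/\bar G$ with $1/\bar G$ monotone and bounded. It follows that
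$$|r|_2+|1/\hat G-1/\bar G|_2\lesssim|\hat\Lambda-\Lambda|_2,\qquad |r|_1\lesssim1.\tag{9}$$

*The final selection step.* Suppose $\hat k$ minimizes $P_n'Y_k$, where
$$|Y_k|\lesssim1,\qquad EY_k^2\lesssim\rho(k),\qquad |EY_k-\rho(k)|\lesssim v\sqrt{\rho(k)}.$$
Put $w=v^2+\log(Kn)/n$. By Bernstein's inequality, with probability at least $1-1/n$, for all $k$ and $\gamma\in(0,1]$,
$$|P_n'Y_k-\rho(k)|\le c\{\sqrt{\rho(k)w}+w\}\le\gamma\rho(k)/3+c'w/\gamma.$$
Applying this at $\hat k$ and $\tilde k$ gives $\rho(\hat k)\le(1+\gamma)\rho(\tilde k)+3c'w/\gamma$.

*Part (a).* Take $Y_k=\Delta\{L(X,\psi_k)-L(X,\psi_0)\}/\hat G_J$. By (A.4) and the Cauchy–Schwarz inequality, the three conditions hold with $v^2=E(r_J-1)^2$. Now use (8) and (9).

*Part (b).* Summation by parts shows that $|\hat Z|\le1/\delta$ and
$$E(\hat Z\mid X)=\hat Q_0+\sum_tr_{t+1}\,d\hat Q_t=r_JZ-\sum_t\hat Q_t\,dr_t.$$
If $\hat Q$ is replaced by $Q$, this expression has conditional mean $Q_0$ given $\mathcal F_0$, because $r_{t+1}$ is $\mathcal F_t$-measurable. Therefore the bias $b(W)=E(\hat Z-Z\mid W)$ satisfies
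$$b(W)=-E\Big\{\sum_t(\hat Q_t-Q_t)\,dr_t\Bigm|W\Big\}=E\Big\{(r_J-1)Z-\sum_t\hat Q_t\,dr_t\Bigm|W\Big\}.\tag{10}$$
Apply $|r|_1\lesssim1$ to the first form, and (7) and (9) to the second. This gives
$$Eb(W)^2\lesssim\min\{\|\hat Q-Q\|_2^2,\ R^2\ell^2\|\hat\Lambda-\Lambda\|_2^2\}.$$
Use the final selection step with $Y_k=(\hat Z-\psi_k)^2-(\hat Z-\psi_0)^2$ and $v^2=Eb(W)^2$. Theorem 2 and (8) complete the argument.

*Part (c).* Applying (7) and (9) to the first form in (10) gives
$$|E\hat Z-EZ|\lesssim\ell\,\|\hat Q-Q\|_2\,\|\hat\Lambda-\Lambda\|_2.$$
With $e=\hat Q-Q$, we have
$$\hat Z-Z^*=e_0+\sum_{t<C}\frac{de_t}{\bar G_{t+1}}+\sum_{t<C}\Big(\frac1{\hat G_{t+1}}-\frac1{\bar G_{t+1}}\Big)d\hat Q_t.$$
Summation by parts, (7) and (9) yield $|\hat Z-Z^*|\lesssim|e|_2+\ell R|\hat\Lambda-\Lambda|_2$. Chebyshev's inequality, Theorem 2, (8) and $n^{-1/2}\le\sqrt\varepsilon$ now give the stated remainder. □

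**Proof of Theorems 1 and 2.** Both follow from the next lemma. Its conditions are checked in subsections 5.1 and 5.2.

**Lemma 2.** *Let $1<p\le2$ and $\ell_0,R\ge1$. Let $f,f^1,\dots,f^M$ be processes with $|f^i|_p\le R$. Put*
$$V_{ij}=|f^i-f^j|_p,\qquad d_{ij}=\|f^i-f^j\|_p,\qquad e_i=\|f^i-f\|_p.$$
*Suppose that $0\le U_{ij}\le V_{ij}^p$, that $d_{ij}^p\lesssim EU_{ij}$, and that*

1. $|S_{ij}|\lesssim\ell_0RV_{ij}^{p-1}$,
2. $ES_{ij}\lesssim\ell_0d_{ij}^{p-1}(e_i+\sqrt\varepsilon)$,
3. $d_{ij}^p\lesssim\ell_0E(S_{ij}+S_{ji})+\varepsilon$.

*Then, with probability at least $1-1/n$, the selector (1) satisfies $e_{\hat\imath}\lesssim\ell_0^2(\min_ie_i+R\sqrt\varepsilon)$.*

**Proof.** Put $\sigma_{ij}=d_{ij}+R\sqrt\varepsilon$. Since $2p-2\le p$, condition 1 and Jensen's inequality give $ES_{ij}^2\lesssim\ell_0^2R^2d_{ij}^{2p-2}$. Also $V_{ij}\le2R$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all pairs satisfy
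$$|P_nU_{ij}-EU_{ij}|\le\tfrac12EU_{ij}+cR^p\varepsilon$$
and
$$|P_nS_{ij}-ES_{ij}|\lesssim\ell_0R\big(d_{ij}^{p-1}\sqrt\varepsilon+R^{p-1}\varepsilon\big)\lesssim\ell_0R\sqrt\varepsilon\,\sigma_{ij}^{p-1}.\tag{11}$$
The last step uses $\sqrt\varepsilon\le\varepsilon^{(p-1)/2}$. Since $\varepsilon^{1/p}\le\sqrt\varepsilon$, the denominator in (1) lies between two constant multiples of $\sigma_{ij}^{p-1}$ on this event.

Let $o$ minimize $e_i$, and put $w=\ell_0(e_o+R\sqrt\varepsilon)$. By condition 2 and (11), the criterion in (1) is $\lesssim w$ at $o$. The same bound therefore holds at $\hat\imath$. Write $d=d_{\hat\imath o}$ and $\sigma=\sigma_{\hat\imath o}$. Using (11) again,
$$E(S_{\hat\imath o}+S_{o\hat\imath})\lesssim w\sigma^{p-1}.$$
Condition 3 gives $d^p\lesssim\ell_0w\sigma^{p-1}+\varepsilon$. If $d\ge R\sqrt\varepsilon$, then $\sigma\le2d$ and $\varepsilon\le\sqrt\varepsilon\,d^{p-1}$, so $d\lesssim\ell_0w$. If $d<R\sqrt\varepsilon$, the same bound is immediate. Finally, $e_{\hat\imath}\le e_o+d$. □

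### 5.1 CASE I: Cumulative intensities

Fix $(i,j)$ and let $q=p/(p-1)$. Lemma 3 below shows that the weight in (3) satisfies, on every path,
$$\max_t|h_t|\vee|h|_q\le2|D|_p^{p-1},\tag{12}$$
$$\sum_th_t\,dD_t\ge0,\qquad |D|_p^p\le16\,\#\mathcal E\sum_th_t\,dD_t+\frac{8B^2}n.\tag{13}$$

We apply Lemma 2 with $f^i=A^i$, $f=A$, $R=B$ and $\ell_0=\log n$. By (2) and (12), $|S_{ij}|\le4B|D|_p^{p-1}$. This is condition 1.

Since $h_t$ is $\mathcal H_t$-measurable,
$$ES_{ij}=E\sum_th_t\,d(A-A^i)_t.$$
Use (6) with $k_0=\lceil(q/2)\log_2n\rceil$, together with (12) and $|A-A^i|_1\le2B$. We obtain
$$ES_{ij}\lesssim E\Big[|D|_p^{p-1}\big\{|A-A^i|_p\log n+n^{-1/2}\big\}\Big].$$
Hölder's inequality gives condition 2.

Interchanging $i$ and $j$ changes the signs of $D$ and $h$. Thus $S_{ij}+S_{ji}=\sum_th_t\,dD_t$. Since $\#\mathcal E\lesssim\log n$, (13) gives condition 3. Theorem 1 follows once we prove the next lemma.

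**Lemma 3.** *Inequalities (12) and (13) hold.*

**Proof.** Fix $\eta$ and write $s=s^\eta$. We first show that $|s|_p\le|D|_p$.

Suppose $a<b$ and $s_b>s_a$. Let $u$ be the last time in $[a,b]$ with $s_u\le s_a$. For $u<t\le b$ we have $s_t>-\eta$, and hence $s_t-s_{t-1}\le D_t-D_{t-1}$. Summing gives $s_b-s_a\le D_b-D_u$. The case $s_b<s_a$ is symmetric. Every increment of $s$ is thus dominated by an increment of $D$ over a subinterval, which proves the claim.

Increments of $s$ are at most $2\eta$, and $q\ge p$. Therefore $|s|_q^q\le(2\eta)^{q-p}|D|_p^p$. Since $p/q=p-1$, this reads
$$\eta^{p-2}|s|_q\le2^{2-p}|D|_p^{p-1}.$$
As $s_0=0$, the same bound holds for $\eta^{p-2}\max_t|s_t|$. Averaging over $\eta$ proves (12).

Next put $g^\eta=D-s^\eta$. If $dg_t^\eta\ne0$, then the recursion was clipped at that step, so $s_{t+1}=\eta\operatorname{sign}(dg_t^\eta)$. Also $\sum_ts_{t+1}\,ds_t\ge s_J^2/2\ge0$. Hence $\sum_ts_{t+1}\,dD_t\ge\eta|g^\eta|_1$, and
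$$\#\mathcal E\sum_th_t\,dD_t\ge\sum_{\eta\in\mathcal E}\eta^{p-1}|g^\eta|_1.\tag{14}$$

Take any partition, and let $x=|D_b-D_a|\le B$ be one of its increments. Let $\eta_*$ be the smallest scale. If $x\ge4\eta_*$, choose $\eta\in\mathcal E$ with $4\eta\le x<8\eta$. Then $|g_b^\eta-g_a^\eta|\ge x-2\eta\ge x/2$, so
$$x^p\le16\eta^{p-1}|g_b^\eta-g_a^\eta|.$$
These increments contribute at most 16 times the right side of (14). The remaining ones contribute at most $(4\eta_*)^{p-1}|D|_1\le8B^2/n$. Maximizing over partitions proves (13). □

### 5.2 CASE II: Outcome regressions

We apply Lemma 2 with $p=2$, $f^i=Q^i$, $f=Q$ and $\ell_0=\ell$. By (A.1), $EU_{ij}\ge\delta d_{ij}^2$.

Since $D_J=0$, we have $\max_t|D_t|\le|D|_2$. On each of the $m$ blocks, $h^{\max}$ is a difference of two monotone sequences. Its maximum and total variation are therefore $\lesssim|D|_2$. Each $-h^\eta$ runs through a subsequence of the values of $D$. Thus the weight in (4) satisfies $\max_t|h_t|+|h|_2\lesssim|D|_2$. Applying (7) to a sequence $f$ stopped at $C$ gives
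$$\Big|\sum_{t<C}h_t\,df_t\Big|\lesssim\ell|D|_2|f|_2.\tag{15}$$

Taking $f=Q^i$ proves condition 1. Because $\bar G_{t+1}h_t$ is $\mathcal F_t$-measurable,
$$E\sum_{t<C}h_t\,dQ_t=E\sum_t\bar G_{t+1}h_t\,dQ_t=0.$$
Taking $f=Q^i-Q$ in (15) therefore proves condition 2.

The weight is odd in $D$, so $S_{ij}+S_{ji}=\sum_{t<C}h_t\,dD_t$. Lemma 4 below gives
$$E\sum_{t<C}\frac6\delta h^{\max}_t\,dD_t\ge E\max_tD_t^2.\tag{16}$$
Let $\nu_\eta$ be the number of finite crossing times after $\tau_0$. The identity $-x(y-x)=\{(y-x)^2+x^2-y^2\}/2$ yields
$$\sum_{t<C}h_t^\eta\,dD_t=\frac12\sum_r(D_{\tau_{r+1}\wedge C}-D_{\tau_r\wedge C})^2+\frac{D_0^2-D_C^2}2\ge\frac{\Delta\eta^2\nu_\eta-\max_tD_t^2}2.$$
Combining this with (16),
$$E(S_{ij}+S_{ji})\ge\frac{\delta}{2\,\#\mathcal E'}\sum_{\eta\in\mathcal E'}\eta^2E\nu_\eta.$$

If $|D_b-D_a|\ge2\eta$, then $(a,b]$ contains a crossing time at scale $\eta$. So any partition has at most $\nu_\eta$ increments with size in $[2\eta,4\eta)$. All increments are at most 2, and those below twice the smallest scale contribute at most $4/n$ to the sum of squares. Hence
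$$|D|_2^2\le16\sum_{\eta\in\mathcal E'}\eta^2\nu_\eta+\frac4n.$$
This proves condition 3. Theorem 2 follows once we prove the next lemma.

**Lemma 4.** *Under (A.1) and (A.3), every path with $D_J=0$ satisfies*
$$\sum_t\bar G_{t+1}h_t^{\max}\,dD_t\ge\frac\delta6\max_tD_t^2.$$

**Proof.** Fix a block and write $\sigma=t_b$ and $\tau=t_{b+1}$. For $\sigma\le t\le\tau$, put
$$y_t=\max_{\sigma\le s\le t}(D_s)_+,\qquad g_t=-2\sum_{\sigma\le s<t}y_s\,dD_s.$$
The function $F(x,y)=y^2-2xy$ satisfies
$$F(x',y\vee x')\le F(x',y)=F(x,y)-2y(x'-x).$$
Since $F(D_\sigma,y_\sigma)\le0$, induction gives the pathwise Doob inequality
$$g_t\ge y_t^2-2y_tD_t\ge-y_\tau^2.$$
By (A.3), $\bar G_{\sigma+1}-\bar G_\tau\le\bar G_\tau/3$. Summation by parts then gives
$$\begin{aligned}
\sum_{\sigma\le t<\tau}\bar G_{t+1}\,dg_t
&=\bar G_\tau g_\tau+\sum_{\sigma<t<\tau}(\bar G_t-\bar G_{t+1})g_t\\
&\ge\bar G_\tau\Big\{\frac23y_\tau^2-2y_\tau(D_\tau)_+\Big\}
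\ge\frac\delta3y_\tau^2-3(D_\tau)_+^2.
\end{aligned}$$

Add the same inequality for $-D$. With $w_b=\max_{t_b\le t\le t_{b+1}}D_t^2$, block $b$ contributes at least
$$(18/\delta)^b\Big(\frac\delta3w_b-3D_{t_{b+1}}^2\Big).$$
For the last block the negative term vanishes. For every other block $D^2_{t_{b+1}}\le w_{b+1}$, so the negative term cancels at most half of the next positive term. The total is at least $(\delta/6)\sum_bw_b$. □

### 5.3 Proof of Theorem 3

In the construction, censoring responds to a marker change one step before the change becomes visible. The early signal is hidden in a covariate, following the device of Robins and Ritov (1997). With a single step, this reduces to a product lower bound of the kind studied by Balakrishnan et al. (2023).

*The distributions.* Fix an integer $H\ge1$, and put $J=H+1$ and $\bar\lambda=1/(8H)$. Choose $0<\kappa\le\bar\lambda$ and $0<\zeta\le H^{-1/2}$.

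The covariates are independent uniform variables $V_0,\dots,V_{H-1}$ and signs $\xi_1,\dots,\xi_H$. Both $V_t$ and $\xi_t$ are recorded at time $t$, and $W$ is constant. At time $J$ we record a survival indicator $Z$ whose conditional mean is
$$\frac12+\frac12\sin\Big(\zeta\sum_{t=1}^H\xi_t\Big).$$
There is no censoring at time $H$.

Under $P_0$, the signs are independent, symmetric and independent of the $V_t$, and $\lambda_t=\bar\lambda$ for $t<H$.

For a large integer $\Gamma$ and $\omega\in[0,1]^\Gamma$, define $P_\omega$ as follows. Put $\xi_{t+1}=1$ if the fractional part of $\Gamma V_t+\omega_{\lceil\Gamma V_t\rceil}$ is at most $(1+\kappa)/2$, and $\xi_{t+1}=-1$ otherwise. For $t<H$, set
$$\lambda_t=\phi(\xi_{t+1}),\qquad \phi(x)=\frac{\bar\lambda+x\kappa}{1+x\kappa}.$$
This hazard is a function of $V_t$, so coarsening at random holds. For every $\omega$ the signs are independent with mean $\kappa$. Since $|\phi(\pm1)-\bar\lambda|\le\kappa$, all hazards lie in $[0,1/(4H)]$, and $\bar G_J\ge3/4$.

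*The distributions cannot be distinguished.* For $x=\pm1$,
$$\frac{1+x\kappa}2\{1-\phi(x)\}=\frac{1-\bar\lambda}2.$$
Hence the observed data other than the $V_t$ have the same law under $P_\omega$ and $P_0$.

Draw the coordinates of $\omega$ independently and uniformly. Suppose the $2nH$ variables $V_t$ in the validation sample fall in distinct cells of length $1/\Gamma$. Given these variables, the signs are then still independent with mean $\kappa$. The mixture law of the sample is therefore within total variation distance $(2nH)^2/\Gamma$ of its law under $P_0$. For large $\Gamma$, every test errs with probability at least $1/3$ under $P_0$ or under some $P_\omega$.

*The means are separated.* We have $E_0Z=1/2$. With $z=\cos\zeta+\mathrm i\kappa\sin\zeta$,
$$E_\omega Z-\tfrac12=\tfrac12|z|^H\sin(H\arg z).$$
Here $|z|^H\ge(1-\zeta^2/2)^H\ge1/2$. Also $H\arg z$ lies in $[H\kappa\zeta/2,\,2H\kappa\zeta]\subset[0,1/4]$. Consequently,
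$$E_\omega Z-E_0Z\ge H\kappa\zeta/16.\tag{17}$$
The two predictors are the constants $E_0Z$ and $E_\omega Z$. The second does not depend on $\omega$.

*The censoring library.* The first candidate is the hazard under $P_0$. The second has $\lambda_0^2=\bar\lambda$, $\lambda_t^2=\phi(\xi_t)$ for $1\le t<H$, and $\lambda^2_H=0$. Under $P_\omega$ its cumulative error telescopes:
$$\Lambda_t^2-\Lambda_t=\bar\lambda-\phi(\xi_t),\qquad1\le t\le H.$$
The error is bounded by $\kappa$ and is constant after time $H$. Hence $|\Lambda^2-\Lambda|_p\le2\kappa H^{1/p}$.

*Part (a).* Take $H=\lceil\beta_0^{-p/(p-1)}\rceil$, $\kappa=\bar\lambda$ and $\zeta=H^{-1/2}$. The better censoring candidate has error at most $\beta_0$ under every distribution in the family. By (17), the wrong predictor has excess risk at least $c/H$. A selector defines a test, so the assertion about $\rho(\hat k)$ follows.

Given $\Delta=1$, the signs are independent and symmetric, and $\phi(1)-\phi(-1)\ge\kappa$. Thus
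$$E(A_J^2-A_J^1)^2\ge\frac3{16}(H-1)\kappa^2,$$
where the superscripts on $A$ index the candidates. The wrong censoring candidate therefore has error at least $cH^{-1/2}-\beta_0$. Since $p>2$, the first term dominates when $\beta_0$ is small. This proves the other assertion.

*Part (b).* Take $H=1$. Let the two regression candidates equal $E_0Z$ and $E_\omega Z$ at time 0, and let both equal the true regression at times 1 and 2. The better regression candidate has error at most $\zeta$, and the better censoring candidate has error at most $\kappa$. With $\zeta=\alpha_0$ and $\kappa=\beta_0/8$, inequality (17) gives the bound for estimating $EZ$.

For selection, let $W$ be Bernoulli with mean $\mu=\min(\alpha_0,\beta_0)^2$. On $\{W=1\}$, use the construction with $\zeta=1$ and $\kappa=1/8$. On $\{W=0\}$, set $Z=0$, allow no censoring, and let all candidates be exact. Both oracle errors are at most $\sqrt\mu$, and the wrong predictor has excess risk at least $c\mu$. □

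## 6 Discussion

An accurate censoring estimator need not be known in advance. It is enough that the library contain one, provided that accuracy is measured in 2-variation. For $p<2$, step function estimators lose a power of $n$ because of their jumps. For $p>2$, a small error can conceal a persistent lag between a marker and the response of censoring to it, and Theorem 3 shows that no validation method can detect the lag. At $p=2$, selection is possible, Breslow estimators keep their rate up to a logarithm, and the doubly robust bias is bounded by a product of errors.

The results have several limitations. The powers of the logarithms are probably not optimal, and we have not studied numerical performance. Time is discrete, although Theorem 1 is uniform in the grid and Theorem 2 depends on it only through $\log J$ and $R$. Theorem 2 requires (A.3) in addition to positivity, and its constant grows exponentially with the number of blocks. Finally, we use a single sample split, and the benchmark is the best predictor fitted to the training sample.
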